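\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\sX}{\mathsf X}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sU}{\mathsf U}
\newcommand{\sw}{\mathsf w}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Portfolio Optimization with Nondominated Priors\\ and an Unobserved Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

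\begin{document}
\maketitle

\begin{abstract}
We study the Merton problem for a stock with Ornstein--Uhlenbeck drift and GARCH variance, when only prices are observed. An adversary who sees the whole past moves the parameters of both factors within given intervals, and may keep the drift centred at the interest rate. We prove that the adversary cannot remove the investor's profit. One strategy, which involves no model parameter, outgrows the bank account at a uniformly positive rate under all priors. For constant volatility we find the exact condition under which this fails. We then compute robust growth rates. If the Sharpe ratio is steered by an unbounded control with a mean-square budget, there is an explicit saddle point, and an exponential moving average is optimal. In the Ornstein--Uhlenbeck/GARCH model with independent noises, the rate decays like the inverse tenth power of the largest admissible speed of mean reversion, and we identify the sharp constant.
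\end{abstract}

\noindent{\em Mathematics Subject Classification}: 91G10; 93E20; 60G35\\
\noindent{\em Keywords}: Merton problem; Knightian uncertainty; partial information; robust growth

\section{Introduction}

Since Dow and Werlang \cite{DW}, a basic prediction of portfolio choice under Knightian uncertainty has been nonparticipation: an investor who is unsure of the sign of the risk premium does not hold the stock. Lin and Riedel \cite{LR} obtain this in continuous time with nondominated priors. The general nondominated theory is developed in \cite{DK,NN,BKN,CN}, where the constraints are placed on the characteristics of the price. Robust long-run growth is studied in \cite{Kn}, and in \cite{KR,BIMT} under a prescribed ergodic law. In these works any factors are observed.

U\u{g}urlu \cite{U} places the uncertainty one level deeper. The drift $\mu$ is an Ornstein--Uhlenbeck (OU) process, the variance $\nu$ is a GARCH diffusion, and their speeds and levels of mean reversion are uncertain. His priors are laws of the price, and his worst-case parameters react to the current state. His portfolio is Merton's ratio $(\mu-r)/\nu$. When the drift has its own noise, this ratio cannot be computed from prices. This raises the question of what an investor can guarantee in that model from prices alone.

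With known parameters the question is answered by filtering \cite{La}; see \cite{LZZ} for the link with moving averages. Robustness and filtering have been combined through confidence sets around a filter \cite{SW}, entropy penalties \cite{HS}, uncertain filter parameters \cite{AC}, distortions of a Bayesian price law \cite{Au}, and randomized latent parameters \cite{MAWG}. Our adversary steers the drift as a function of the hidden state and of past prices, so no finite-dimensional filter is available. It is not even clear that the value is positive. A nonzero drift can be completely invisible in the filtration of the price \cite{RSW}, and for special parameter values this happens in linear models of expected returns \cite{Ca,PS}.

We show that in the OU/GARCH model the drift cannot be hidden, even approximately. For every box of parameters, and all constant covariations of the factor noises with the price noise, the robust excess growth rate is positive and the investor participates at every horizon (Theorem~\ref{main}). One strategy achieves positive growth for all boxes. If volatility is constant, the robust rate vanishes if and only if the box contains the special linear model of \cite{Ca,PS} (Theorem~\ref{const}). Thus nonlinear and path-dependent feedback gives the adversary no further way to make the market efficient. We then solve the problem exactly under a mean-square constraint (Theorem~\ref{exact}), and find the sharp large-ambiguity asymptotics for the dynamics of \cite{U} (Theorem~\ref{tenth}). We know of no earlier results of this kind for an adaptively steered hidden drift.

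Section 2 sets up the model and proves the positivity results. Section 3 computes growth rates. Section 4 discusses their scope.

\section{Model Dynamics and Investor's Value Function}

\subsection{Framework}

Each model has its own filtered probability space, satisfying the usual conditions. For It\^o processes $F,G$ we write $b^F$ for the drift rate of $F$, and $[F,G]=d\langle F,G\rangle/dt$. The letter $C$ denotes a positive constant that may change from line to line.

A continuous local martingale $L$ is a.s.\ $o(T)$ if $\langle L\rangle_T=O(T)$ a.s. The same holds if $\sup_t\E[L,L]_t<\infty$, by Kronecker's lemma applied to the $L^2$-bounded martingale $\int(1+t)^{-1}dL_t$. We use both facts without comment.

\subsection{Model Dynamics}

The interest rate is $r$. The stock satisfies $S_0=1$ and
\begin{equation}\label{model}
\begin{aligned}
dS_t&=S_t(\mu_t\,dt+\sqrt{\nu_t}\,dW^S_t),\\
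d\mu_t&=\theta^\mu_t(\eta^\mu_t-\mu_t)\,dt+\sigma_t\,dW^\mu_t,\\
d\nu_t&=\theta^\sigma_t(\eta^\sigma_t-\nu_t)\,dt+\xi_t\nu_t\,dW^\sigma_t,
\end{aligned}
\end{equation}
with $\nu_0>0$. The three Brownian motions may be correlated. We require only that, for two real constants $c$ and $\ell$,
\begin{equation}\label{cov}
\sigma_t[W^\mu,W^S]_t=c,\qquad \xi_t[W^\sigma,W^S]_t=2\ell .
\end{equation}
Independent noises give $c=\ell=0$. Put
\[
x=\mu-r,\qquad w=\nu^{-1/2},\qquad N=\log w,\qquad \lambda=xw,\qquad
Y=\int_0^\cdot w_t\Big(\frac{dS_t}{S_t}-r\,dt\Big).
\]
Thus $\lambda$ is the Sharpe ratio and $dY=\lambda\,dt+dW^S$. It\^o's formula gives
\begin{equation}\label{brackets}
b^N=\tfrac12\theta^\sigma(1-\eta^\sigma w^2)+\tfrac14\xi^2,\quad [N,N]=\tfrac14\xi^2,\quad
[w,Y]=-\ell w,\quad [\lambda,Y]=cw-\ell\lambda .
\end{equation}

\subsection{Model Uncertainty}

Let $\Gamma$ be a product of six compact intervals, one for each of $\theta^\mu,\eta^\mu,\theta^\sigma,\eta^\sigma,\sigma,\xi$. All but the interval for $\eta^\mu$ lie in $(0,\infty)$. The class $\Q=\Q(\Gamma,c,\ell,K)$ consists of all models \eqref{model}--\eqref{cov} whose parameters form a progressively measurable $\Gamma$-valued process and whose initial state satisfies
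\[
\E\big[e^{|\mu_0|}+\nu_0+e^{w_0}\big]\le K .
\]
We assume that $\Q$ is nonempty. The parameters may depend on the hidden drift, on past prices and on further randomization. Distinct constant values of $\xi$ give mutually singular price laws, so the priors are in general nondominated.

\begin{definition}
Let $Z$ be a process given in each model of $\Q$, and let $p\ge1$. Then $\|Z\|_p$ is the smallest constant such that, in every model,
\[
\sup_t\E|Z_t|^p\le\|Z\|_p^p
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac1T\int_0^T|Z_t|^p\,dt\le\|Z\|_p^p\quad\text{a.s.}
\]
We call $Z$ \emph{tame} if $\|Z\|_p<\infty$ for all $p$. An It\^o process $F$ is \emph{regular} if $F$, $b^F$ and $[F,F]$ are tame.
\end{definition}

These seminorms satisfy H\"older's inequality, and the regular processes form an algebra. If $F$ is regular, so is $F^2$, whence $F_T^2=O(T)$ a.s. Consequently
\begin{equation}\label{null}
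\frac1T\int_0^Tb^F_t\,dt\to0\quad\text{a.s.},\qquad
\Big|\E\int_0^Tb^F_t\,dt\Big|\le2\|F\|_1 .
\end{equation}
For $O\in\{Y,N\}$ and an integer $\alpha\ge1$, define the moving average
\[
(\mathsf M^O_\alpha g)_t=\int_0^te^{-\alpha(t-s)}g_s\,dO_s .
\]

\begin{lemma}\label{apriori}
The processes $x,w,N,\lambda$ are regular. If $g$ is tame, then $\mathsf M_\alpha^Og$ is regular and $\|\mathsf M_\alpha^Og\|_p\le C\alpha^{-1/2}$, with $C$ independent of $\alpha$.
\end{lemma}

\begin{proof}
Suppose that $V,G\ge0$ and $b^V\le\alpha(G-V)$ for some $\alpha>0$. Localization and Fatou's lemma give $\E V_t\le\max(\E V_0,\sup_s\E G_s)$. If also $\sup_t\E[V,V]_t<\infty$, then integration gives $\int_0^TV\le\int_0^TG+o(T)$ a.s. In each application below we use the first conclusion to check the hypothesis of the second.

For even $p$, both $V=x^p$ and $V=w^p$ satisfy $b^V\le C-V/C$. For $w^p$ this follows from $b^V=pV(b^N+p\xi^2/8)$ and \eqref{brackets}. So $x$ and $w$ are tame. Likewise $\sup_t\E\nu_t\le C$. The process $V=\sqrt\nu$ has $b^V\le Cw-V/C$ and $[V,V]\le C\nu$, so $\|\sqrt\nu\|_1<\infty$. Since $|N|^p\le C(w+\sqrt\nu)$, $N$ is tame. Regularity now follows from the equations.

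Finally let $Z=\mathsf M_\alpha^Og$. For even $p$, It\^o's formula and Young's inequality give
\[
b^{Z^p}\le\alpha\big(C\alpha^{-p}|gb^O|^p+C\alpha^{-p/2}|g|^p-Z^p\big),
\]
which proves the last assertion.
\end{proof}

\subsection{Financial Scenario}

A \emph{strategy} is a progressively measurable functional $\pi$ of the price path, with $\int_0^T\pi_t^2dt<\infty$ a.s.\ for all $T$ in every model. The investor holds the fraction $\pi_tw_t$ of her wealth in the stock. Her discounted wealth, starting from $1$, is
\[
X^\pi_T=\exp\Big(\int_0^T(\pi_t\lambda_t-\tfrac12\pi_t^2)\,dt+\int_0^T\pi_t\,dW_t^S\Big).
\]
Quadratic variations, and integrals of continuous adapted processes, have pathwise versions that do not depend on the law \cite{Ka}. Hence $w$, $N$, $Y$ and moving averages of continuous strategies are functionals of the price.

Fix smooth functions $\chi_j:(0,\infty)\to[0,1]$, $j\ge1$, equal to $1$ on $[e^{-j},e^j]$ and supported in $(e^{-j-1},e^{j+1})$. Let $\cA$ be the smallest real algebra that contains $1$, $w$ and all $\chi_j(w)w^{-k}$, $k=0,1,\dots$, and is stable under all $\mathsf M_\alpha^O$. Its elements are regular strategies. It has a countable spanning set, whose definition involves no model parameter.

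\subsection{Investor's Problem}

The value function is
\[
V(T)=\sup_\pi\inf_{\Q}\E\log X^\pi_T .
\]
The bank account guarantees $V(T)\ge0$. Our main result says that the investor can always do better.

\begin{theorem}\label{main}
There is a strategy $\pi^\infty$ such that the following holds for every class $\Q(\Gamma,c,\ell,K)$.
\begin{itemize}
\item[(a)] There is $\delta>0$, depending only on the class, such that
\[
\liminf_{T\to\infty}\frac1T\log X_T^{\pi^\infty}\ge\delta\quad\text{a.s.\ in every model},\qquad
\liminf_{T\to\infty}\frac1T\inf_\Q\E\log X_T^{\pi^\infty}\ge\delta .
\]
\item[(b)] For every $T>0$ and every concave utility $U$ that is differentiable at $1$ with $U'(1)>0$,
\[
\sup_\pi\inf_\Q\E\,U(X_T^\pi)>U(1).
\]
\end{itemize}
\end{theorem}

Random volatility is essential here. Let $\Q_0$ be defined like $\Q$, but with constant volatility, normalized to $\nu\equiv1$. In $\Q_0$ we take $\sigma$ to be a fixed constant and $c=\rho\sigma$ with $|\rho|<1$. We take $K$ large enough to allow $\mu_0\sim\mathcal N(r,|c|)$.

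\begin{theorem}\label{const}
Consider the condition
\begin{equation}\label{edge}
\rho<0,\qquad r\in[\eta^\mu_{\min},\eta^\mu_{\max}],\qquad
\theta_*:=\frac{\sigma}{2|\rho|}\in[\theta^\mu_{\min},\theta^\mu_{\max}] .
\end{equation}
If \eqref{edge} fails, then (a) holds for $\Q_0$ with the same $\pi^\infty$, and (b) holds for all large $T$. If \eqref{edge} holds, then in some model of $\Q_0$ the process $Y$ is a Brownian motion in its own filtration. In that model no strategy has a positive growth rate, and not trading is optimal for every increasing concave utility.
\end{theorem}

The proofs rest on the following observation. A position $g$ earns $g\lambda$ on average. A fast moving average of past returns earns approximately $g(\lambda^2+[\lambda,Y])$. By iterating, the investor can bet on all powers of the hidden Sharpe ratio. The adversary cannot neutralize all these bets at once. The step from a process to its covariations is in the spirit of Norris's lemma \cite{No}.

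\begin{definition}
Let $\J$ be the linear space of tame processes $G$ such that, for every $\eps>0$, there are $\pi\in\cA$ and a regular $A$ with
\[
\|A\|_1+\|G-\pi\lambda-b^A\|_1<\eps .
\]
A tame process $F$ is \emph{tradable} if $gF\in\J$ for all $g\in\cA$.
\end{definition}

The tradable processes form an $\cA$-module that contains $\lambda$.

\begin{lemma}\label{engine}
If $F$ is regular and tradable, and $O\in\{Y,N\}$, then $D_OF:=b^OF+[F,O]$ is tradable.
\end{lemma}

\begin{proof}
Let $g\in\cA$ and $Z=\mathsf M_\alpha^Og$. Since $dZ=-\alpha Z\,dt+g\,dO$, the product rule gives
\[
g\,D_OF=\alpha ZF+b^{ZF}-Zb^F .
\]
By Lemma~\ref{apriori} we can fix $\alpha$ with $\|ZF\|_1+\|Zb^F\|_1<\eps/2$. Since $\alpha Z\in\cA$, we have $\alpha ZF\in\J$. Let $(\pi,A)$ approximate it within $\eps/2$. Then $(\pi,A+ZF)$ approximates $gD_OF$ within $\eps$.
\end{proof}

Define polynomials in $w$ by $m_0=1$, $m_1=0$ and
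\begin{equation}\label{rec}
m_{n+1}=-ncw\,m_{n-1}+\ell\,(nm_n-wm_n').
\end{equation}

\begin{lemma}\label{powers}
For every $n\ge0$ the process $F_n=\lambda^n-m_n(w)$ is regular and tradable.
\end{lemma}

\begin{proof}
Regularity follows from Lemma~\ref{apriori}. We have $F_0=0$ and $F_1=\lambda$. By \eqref{brackets} and \eqref{rec},
\begin{align*}
D_YF_n&=\lambda^{n+1}-\lambda m_n+n\lambda^{n-1}(cw-\ell\lambda)+\ell wm_n'\\
&=F_{n+1}-m_nF_1+ncwF_{n-1}-n\ell F_n .
\end{align*}
Lemma~\ref{engine} and induction give the result.
\end{proof}

\begin{remark}
Both proofs remain valid if $\cA$ is enlarged to all tame continuous strategies. Hence, in a model where $Y$ is a martingale in the price filtration $(\F_t^S)$, we must have $\E[\lambda_t^n\mid\F^S_t]=m_n(w_t)$ for all $n$ and a.e.\ $t$. For $\ell=0$ this says that the conditional law of $x_t$ is $\mathcal N(0,-c\sqrt{\nu_t})$. The next lemma exploits the fact that bounded parameters cannot make the high moments of this law follow the volatility.
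\end{remark}

\begin{lemma}\label{certificate}
Put $\Xi=x^2$ if $c\ge0$, and $\Xi=1$ if $c<0$. For every $j$ there is $G\in\J$ with $G\ge\chi_j(w)\,\Xi$.
\end{lemma}

\begin{proof}
If $c\ge0$, take $G=\chi_j(w)w^{-2}F_2=\chi_j(w)(x^2+c/w)$.

Let $c<0$. By induction from \eqref{rec},
\[
m_n(w)=\sum_{0\le k\le n/2}a_{nk}\,|c|^k\ell^{\,n-2k}w^k,\qquad a_{nk}\ge0,
\]
and $a_{n,n/2}=(n-1)!!$ for even $n$. So for even $n$ the function $m=w^{-n}m_n$ satisfies
\begin{equation}\label{mgrowth}
-wm'\ge\frac n2\,m,\qquad m\ge(n-1)!!\,(|c|/w)^{n/2}.
\end{equation}
The process $F=\chi_{j+1}(w)w^{-n}F_n$ is regular and tradable. When $w$ lies in the support of $\chi_j$, we have $F=x^n-m(w)$ and
\[
D_NF=b^NF+nx^{n-1}[x,N]-\tfrac14\xi^2\,wm'(w).
\]
On this set $|b^N|$ and $|[x,N]|$ are at most a constant $C_0$, independent of $n$ and of the model. Put $q=\xi_{\min}^2/4$ and $R=8C_0/q$. We have
\[
|F|\le x^n+m=F+2m,\qquad |x|^{n-1}\le\frac{F+2m}{R}+R^{n-1}.
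\]
Together with the first inequality in \eqref{mgrowth}, this gives
\[
D_NF+C_0\Big(1+\frac nR\Big)F\ \ge\ \Big(\frac{nq}4-2C_0\Big)m-nC_0R^{n-1}.
\]
By the second inequality in \eqref{mgrowth}, $m$ grows faster than any exponential in $n$, uniformly on the support of $\chi_j$. So the right side is at least $1$ for some even $n$. Let $G$ be $\chi_j(w)$ times the left side. It belongs to $\J$ by Lemma~\ref{engine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We first bound the averages of $\Xi$ from below. Only $\Xi=x^2$ needs an argument. We have $b^{x^2}=2xb^x+\sigma_t^2$. By \eqref{null} and the Cauchy--Schwarz inequality, the lower limit of $T^{-1}\int_0^Tx_t^2dt$ is at least $\sigma_{\min}^4/(4\|b^x\|_2^2)$. This holds a.s., and also in expectation uniformly over $\Q$. For fixed $T$, It\^o's formula for $t(T-t)x_t^2$ gives
\[
\sigma_{\min}^2T^3/6\le C_T\Big(\E\int_0^Tx_t^2dt\Big)^{1/2}.
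\]
Hence $\inf_\Q\E\int_0^T\Xi_t\,dt>0$ for every $T>0$.

Next, $\chi_j(w)\ge1-|N|/j$ and $\|N\Xi\|_1<\infty$. By Lemma~\ref{certificate} with large $j$, for every $\eps>0$ there are $\pi\in\cA$, a regular $A$ and a tame $R$ with
\begin{equation}\label{key}
\pi\lambda\ge\Xi-b^A-R,\qquad \|A\|_1+\|R\|_1<\eps .
\end{equation}

(a) Take $\eps$ small. By \eqref{null} and \eqref{key}, the lower long-run average of $\pi\lambda$ is bounded below by a positive constant, a.s.\ and uniformly in expectation. Since $\|\pi\|_2<\infty$, the same is true of $\pi\lambda-\pi^2/2$ after we multiply $\pi$ by a small positive constant. This property is stable under changes of $\pi$ that are small in $\|\cdot\|_2$. We may therefore take $\pi$ to be a rational combination of the countable spanning set of $\cA$.

Enumerate all such combinations as $\pi^1,\pi^2,\dots$. As in Cover's universal portfolio \cite{Co}, we split the capital. Account $i$ receives $2^{-i}$, stays in the bank until time $i$, and then follows $\pi^i$. Only finitely many accounts trade on a bounded time interval, so their sum is the wealth of a strategy $\pi^\infty$. For $T\ge i$ we have $X_T^{\pi^\infty}\ge2^{-i}X_T^{\pi^i}/X_i^{\pi^i}$. This proves (a).

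(b) Fix $T$. For small $\eps$, \eqref{key} shows that $\Pi=\int\pi\,dY$ satisfies $\inf_\Q\E\,\Pi_T=2\delta'>0$. The variable $\sup_{t\le T}|\Pi_t|$ is bounded in $L^2$ uniformly over $\Q$. Let $\tau$ be the first time that $|\Pi|$ reaches a sufficiently high level. Then $\inf_\Q\E\,\Pi_{T\wedge\tau}\ge\delta'$. For small $h>0$ the process $1+h\Pi_{t\wedge\tau}$ is the wealth of a strategy, and
\[
\inf_\Q\E\,U(1+h\Pi_{T\wedge\tau})\ge U(1)+hU'(1)\delta'-o(h)>U(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{const}]
Now $w=1$, $N=0$ and $\ell=0$. The assumption $\xi_{\min}>0$ was used only in the case $c<0$ of Lemma~\ref{certificate}. So we may assume $c<0$. Let $\gamma=\mathcal N(0,|c|)$. By \eqref{rec}, $m_n(1)$ is the $n$th moment of $\gamma$. By Lemma~\ref{powers}, $P(x)\in\J$ for every polynomial $P$ with $\int P\,d\gamma=0$.

Suppose that \eqref{edge} fails. Let $I(y)$ be the interval of admissible values of $\theta^\mu(\eta^\mu-r-y)$. Then $-\theta_*y\notin I(y)$, either at $y=0$ or for large $y$. Near such a point, $u+\theta_*y$ has a fixed strict sign for $u\in I(y)$. Choose a nonzero $\varphi'\in C_c^\infty$, supported there and with that sign, and put
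\[
\psi(y)=\min_{u\in I(y)}u\varphi'(y)+\tfrac12\sigma^2\varphi''(y).
\]
Since $\theta_*=\sigma^2/(2|c|)$, Gaussian integration by parts gives
\[
\int\psi\,d\gamma=\int\min_{u\in I(y)}(u+\theta_*y)\varphi'(y)\,\gamma(dy)>0 .
\]

We claim that some polynomial $P\le\psi$ has $\delta_0:=\int P\,d\gamma>0$. Let $(-R,R)$ contain the support of $\psi$. Approximate $\psi$ within $\eps$ on $[-R,R]$ by a trigonometric polynomial of period $2R$, and let $P_0$ be the Taylor polynomial of order $2n-1$ of the approximant. On all of $\R$,
\[
|\psi(y)-P_0(y)|\le\eps+R^{-2}y^2\sup|\psi|+C^{2n+1}y^{2n}/(2n)!\,,
\]
with $C$ independent of $n$. The right side has arbitrarily small $\gamma$-integral if we choose $\eps$ and $R$ first, and then $n$. Subtracting it from $P_0$ proves the claim.

Now $G=\delta_0-P(x)$ lies in $\J$, and $G\ge\delta_0-b^{\varphi(x)}$ with $\varphi$ bounded. This gives \eqref{key} with $\Xi=\delta_0$, except that $\|A\|_1$ is only finite. The proof of (a) is unchanged, and so is the proof of (b) for large $T$.

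Suppose that \eqref{edge} holds. Take $\theta^\mu=\theta_*$, $\eta^\mu=r$ and $x_0\sim\gamma$. The Kalman variance solves $\dot v=\sigma^2-2\theta_*v-(v+c)^2$, so $v\equiv|c|$. The gain $v+c$ vanishes, and therefore $\E[x_t\mid\F_t^S]=0$. So $Y$ is a Brownian motion in the price filtration, and every $X^\pi$ is a positive supermartingale there. Supermartingale convergence and Jensen's inequality finish the proof.
\end{proof}

\section{The Optimal Solution of the Investment Problem}

We now ask how much can be guaranteed. We recall two facts from filtering. Let $dO=h\,dt+dB$, where $B$ is a Brownian motion, possibly vector valued. Let $(\G_t)$ be generated by $O$ and some time-zero information, and let a hat denote conditional expectation given $\G_t$. Then $I=O-\int\hat h\,dt$ is a $(\G_t)$-Brownian motion. If $F$ is an It\^o process with $[F,B]=0$, then
\begin{equation}\label{filter}
d\hat F=\widehat{b^F}\,dt+\Cov(F,h\mid\G_t)\cdot dI ;
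\end{equation}
see \cite[Theorem 8.1]{LS}. All processes to which we apply this have moments of every order. Second, if the price is $(\G_t)$-adapted, then $X^\pi/X^{\hat\lambda}$ is a positive local martingale for every strategy $\pi$. In particular,
\begin{equation}\label{upper}
\E\log X_T^\pi\le\frac12\,\E\int_0^T\hat\lambda_t^2\,dt .
\end{equation}

\subsection{Unbounded Parameters}

In this subsection $\nu$ is an arbitrary positive continuous adapted process, and the Sharpe ratio satisfies
\[
d\lambda_t=u_t\,dt+\sigma\,dW^\mu_t,\qquad [W^\mu,W^S]=\rho\in(-1,1),\qquad c=\rho\sigma .
\]
The class $\mathcal U(M)$ consists of all such models in which $u$ is progressively measurable and, almost surely,
\[
\limsup_{T\to\infty}\frac1T\int_0^Tu_t^2\,dt\le M^2,\qquad \int_0^T\lambda_t^2\,dt=O(T),\qquad \lambda_T^2=o(T).
\]
For $\max(c,0)<k<\sigma$ put
\[
v=k-c,\qquad a=\frac{\sigma^2-k^2}{2v},\qquad \beta=a+\frac{a^2}{2k},\qquad M(k)^2=a^2v+\frac{\beta k^2}2 .
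\]
The function $M(k)$ is continuous. It tends to $0$ at the right endpoint and to $M_c$ at the left endpoint, where $M_c=\infty$ if $c\ge0$ and $M_c=\sigma^2/(2\sqrt{|c|})$ if $c<0$.

\begin{theorem}\label{exact}
Let $0<M<M_c$, choose $k$ with $M(k)=M$, and put
\[
g(M)=\frac{k^2}{4\beta},\qquad z_t=k\int_0^te^{-(\beta+k)(t-s)}\,dY_s .
\]
In every model of $\mathcal U(M)$ we have $\liminf T^{-1}\log X_T^z\ge g(M)$ a.s. The model with
\[
\nu\equiv1,\qquad \lambda_0\sim\mathcal N(0,v),\qquad u=-a(\lambda-z)-\beta z
\]
belongs to $\mathcal U(M)$, and in it $\limsup T^{-1}\log X_T^\pi\le g(M)$ a.s.\ for every strategy $\pi$. If $M\ge M_c$, the robust growth rate is $0$.
\end{theorem}

The proof is a completion of squares, as in linear-quadratic robust control with a hidden state \cite{HS}.

\begin{proof}
Put $e=\lambda-z$. Then
\[
dz=(ke-\beta z)\,dt+k\,dW^S,\qquad de=(u-ke+\beta z)\,dt+\sigma\,dW^\mu-k\,dW^S .
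\]
Let $\Phi=ae^2+2\beta ez+\beta z^2$. Using $2k(\beta-a)=a^2$ and $\sigma^2-k^2=2av$, It\^o's formula gives
\[
b^\Phi+u^2+2\beta^2\big(z\lambda-\tfrac12z^2\big)=(u+ae+\beta z)^2+a^2v+\beta k^2 .
\]
The process $z$ is an exponential convolution of $\lambda$ plus an OU process. Hence $\int_0^Tz^2=O(T)$ and $z_T^2=o(T)$. It follows that $\int_0^Tb^\Phi\,dt$ and $\int_0^Tz\,dW^S$ are $o(T)$. Averaging the identity yields
\[
\liminf_{T\to\infty}\frac1T\log X^z_T\ge\frac{a^2v+\beta k^2-M^2}{2\beta^2}=\frac{k^2}{4\beta}.
\]

In the stated model the Kalman variance is constant, because $\sigma^2-2av-(v+c)^2=0$. The gain is $k$. Thus $d(\hat\lambda-z)=-(a+k)(\hat\lambda-z)\,dt$, and $\hat\lambda=z$. The pair $(e,z)$ is an ergodic OU process. In equilibrium its components are uncorrelated, with variances $v$ and $k^2/(2\beta)$. So the average of $u^2$ is $M^2$, and $X^z$ grows at the rate $g(M)$. Since $X^\pi/X^z$ is a positive local martingale, no strategy grows faster.

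If $M\ge M_c$, use the model at the end of the proof of Theorem~\ref{const}. There the average of $u^2$ is $\theta_*^2|c|=M_c^2$.
\end{proof}

Expanding at the left endpoint of the range of $k$ reveals three regimes:
\[
g(M)\sim\frac{c^4}{8M^2}\quad(c>0),\qquad
g(M)\sim\frac{5^5\sigma^{16}}{2^{19}M^{10}}\quad(c=0),\qquad
g(M)\asymp(M_c-M)^3\quad(c<0),
\]
each as $M\uparrow M_c$.

\subsection{Interval Uncertainty}

We return to \eqref{model}. As in \cite{U}, only the four mean-reversion parameters are now uncertain, and $\sigma,\xi>0$ are constants. We take the Brownian motions to be independent, and we fix a deterministic initial state. The function $V(T)$ refers to this class. Let
\[
\eta^\mu\in[r-\Delta,r+\Delta],\qquad \theta^\mu\in[\theta^\mu_{\min},\Theta],\qquad M=\Delta\Theta ,
\]
where $\Delta>0$. We let $\Theta\to\infty$ with everything else fixed.

Two constants enter the answer. Let $\bar b(y)$ be the maximum of $\theta^\sigma(\eta^\sigma-y)$ over the box. Let $\nu^*$ solve $d\nu^*=\bar b(\nu^*)dt+\xi\nu^*dW^\sigma$ with $\nu_0^*=\nu_0$. This diffusion is ergodic. With $p_*$ its invariant density, put
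\[
H=\int_0^\infty y^{-3}p_*(y)\,dy,\qquad
p_*(y)\propto y^{-2}\exp\Big(\int_1^y\frac{2\bar b(s)}{\xi^2s^2}\,ds\Big).
\]
The second constant is universal. Call a triple of random variables $(\sX,\sZ,\sU)$ \emph{feasible} if $\sX$ and $\sZ$ are independent and square integrable, $|\sU|\le1$, and
\begin{equation}\label{feasible}
\E\big[\sU f'(\sX)+\tfrac12f''(\sX)\big]=0,\qquad
\E\big[\sU f'(\sZ)+\tfrac12f''(\sZ)\big]=0\qquad(f\in C_c^\infty).
\end{equation}
In words, one bounded control keeps two independent diffusions stationary. They will represent the hidden drift and the investor's estimate of it. Put
\[
K_*=\inf\big\{\tfrac12(\E\sX^2)^4\,\E\sZ^2:\ (\sX,\sZ,\sU)\text{ feasible}\big\}.
\]
By approximation, \eqref{feasible} extends to $f=y^2$ and $f=|y|^3$. This gives $\E\sX^2\ge\E|\sX|\ge\frac12$, and likewise for $\sZ$. Independent variables with density $1/(2\cosh^2y)$ are feasible with $\sU=-\sgn(\sX+\sZ)$. Hence $1/64\le K_*\le\frac12(\pi^2/12)^5<0.19$.

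\begin{theorem}\label{tenth}
As $\Theta\to\infty$, both $\liminf_{T\to\infty}V(T)/T$ and $\limsup_{T\to\infty}V(T)/T$ equal
\[
(1+o(1))\,\frac{K_*\,H\,\sigma^{16}}{M^{10}} .
\]
\end{theorem}

For the proof we measure time in units of $\sigma^2/M^2$, $x$ in units of $\sigma^2/M$, and $Y$ in units of $\sigma/M$. We keep the same letters. With $\eps=\sigma^3/M^2$ and $\kappa=\sigma^2/(M\Delta)$, the model becomes
\begin{equation}\label{scaled}
dx=u\,dt+dW^\mu,\qquad dY=\eps wx\,dt+dW^S .
\end{equation}
Here $\eps$ is a constant multiple of $\kappa^2$. Every admissible control has $|u|\le1+\kappa|x|$. Every control with $|u+\kappa x|\le1$ is admissible, with $\theta^\mu=\Theta$.

The moments of $\kappa x$, $u$, $w$ and $N$ are bounded uniformly in time, in the model and in $\Theta$. For $\kappa x$, apply the argument of Lemma~\ref{apriori} to $(|x|-\Delta)_+^p$ in the original units. In the new units, the drift and diffusion coefficients of $w$ are of order $\kappa^2$ and $\kappa$ in every $L^n$. We must show that the growth rate in the new units is $(K_*H+o(1))\eps^6$.

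\begin{lemma}\label{lower}
In the units of \eqref{scaled}, $\displaystyle\liminf_{\eps\to0}\eps^{-6}\liminf_{T\to\infty}V(T)/T\ge K_*H$.
\end{lemma}

\begin{proof}
\emph{Step 1: minimax.} Up to constant factors, $(Y,N)$ is a planar Brownian motion plus a square integrable drift. So all price laws on $[0,T]$ are absolutely continuous with respect to one law $\mathbb P_0$ \cite[Theorem 7.4]{LS}. The strategies with $|\pi|\le n$ form a weakly compact convex subset of $L^2(dt\otimes\mathbb P_0)$. On it, $\E\log X_T^\pi$ is concave and norm continuous, hence weakly upper semicontinuous. It is affine under mixtures of models, and mixtures are admissible. These are the hypotheses of Fan's minimax theorem \cite{F}, so the supremum and infimum may be exchanged. In a given model, use $\hat\lambda$ truncated at $\pm n$. Letting $n\to\infty$ and using the uniform moment bounds, we get
\[
V(T)\ge\frac{\eps^2}2\inf\E\int_0^T\zeta_t^2\,dt,\qquad \zeta_t=\E[w_tx_t\mid\F^S_t].
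\]
It therefore suffices to consider a sequence $\eps\to0$, horizons $T\ge\eps^{-2}$ and models with
\[
\frac1{\eps^4T}\,\E\int_0^T\zeta_t^2\,dt\to2\Lambda<\infty,
\]
and to prove $\Lambda\ge K_*H$.

Let $\tau$ be an independent uniform time in $[0,T-1]$. Along a subsequence, the law of $w_\tau$ converges to a law $\varpi$ on $(0,\infty)$. The comparison theorem gives $\nu\le\nu^*$, and the horizon tends to infinity in the original units. Ergodicity and uniform integrability give
\begin{equation}\label{wsix}
\int w^6\,d\varpi\ge H .
\end{equation}

\emph{Step 2: a short observation window.} Fix $\delta\in(0,1)$. Take finitely many smooth functions $\phi\ge0$ with $\sum\phi\le1$, each supported in an interval $[(1-\delta)w_\phi,w_\phi]$. Discard those with $\int\phi\,d\varpi=0$. Let $\E^\phi$ denote expectation under the probability whose density is proportional to $\phi(w_\tau)$. This density is bounded uniformly in small $\eps$, and the dynamics after $\tau$ are unchanged.

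Fix an integer $L$. For $0\le s\le L$, let $\cH_s$ be generated by the increments of $Y$ on $[\tau,\tau+\eps^2s]$, and put
\[
y_s=(wx)_{\tau+\eps^2s},\qquad z_s=\eps^{-2}\E^\phi[y_s\mid\cH_s],\qquad v_s=\Var^\phi(y_s\mid\cH_s).
\]
Both the density and $\cH_s$ are determined by $\tau$ and the prices up to $\tau+\eps^2s$. Jensen's inequality therefore gives, uniformly in $s\le L$,
\begin{equation}\label{jensen}
\sum_\phi\E\phi(w_\tau)\;\E^\phi z_s^2\le\eps^{-4}\,\E\zeta^2_{\tau+\eps^2s}\le2\Lambda+o(1).
\end{equation}

In the rest of this step, $O(\cdot)$ is meant in every $L^n$, with constants depending on $n$, $L$ and $\phi$. The process $\eps^{-1}(Y_{\tau+\eps^2s}-Y_\tau)$ is a Brownian motion with drift $\eps^2y_s$. By \eqref{filter},
\begin{equation}\label{zeq}
dz_s=\Big(\E^\phi\big[(wu)_{\tau+\eps^2s}\mid\cH_s\big]+O(\kappa)\Big)ds+v_s\,dI_s .
\end{equation}
For a variable $G$ determined at time $\tau$, \eqref{filter} and the Burkholder--Davis--Gundy inequality give
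\begin{equation}\label{noinfo}
\big\|\E^\phi[G\mid\cH_s]-\E^\phi G\big\|_{L^n}\le C\eps^2\kappa^{-1}\|G\|_{L^{2n}} .
\end{equation}
We have $y_0=O(\kappa^{-1})$ and $y_s-y_0=O(\eps)$. Also $\E^\phi y_0=O(\eps^2)$ by \eqref{jensen}. Applying \eqref{noinfo} to $y_0$ and $y_0^2$ yields
\[
v_s=v+O(\kappa),\qquad v:=\E^\phi y_0^2 .
\]
It\^o's formula for $z^2$ on $[0,1]$, together with \eqref{jensen} and \eqref{zeq}, shows that $v$ stays bounded. Hence so does $\E^\phi x_\tau^2$.

\emph{Step 3: the limit.} Let $s$ be independent and uniform on $[0,L]$. The laws of $\big((x,w,u)_{\tau+\eps^2s},z_s\big)$ are tight. Let $\eps\to0$ and then $L\to\infty$, along subsequences common to all $\phi$. We obtain a limit $(\sX,\sw,\sU,\sZ)$, and a limit of $v$ which we again call $v$.

Clearly $|\sU|\le1$ and $\E(\sw\sX)^2\le v$. By \eqref{noinfo} for bounded Lipschitz functions of $x_\tau$, the variables $\sX$ and $\sZ$ are independent. Let $f\in C_c^\infty$. Apply It\^o's formula to $\phi(w_t)f(x_t)$ over the long horizon and divide by its length. Apply it also to $f(z_s)$ on $[0,L]$ and divide by $L$. The boundary terms and the terms due to the motion of $w$ vanish in the limit, and we get
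\[
\E\big[\sU f'(\sX)+\tfrac12f''(\sX)\big]=0,\qquad
\E\big[\sw\sU f'(\sZ)+\tfrac12v^2f''(\sZ)\big]=0 .
\]
In particular $\E\sX^2\ge\frac12$, so $v>0$. The variable $\sZ'=w_\phi\sZ/v^2$ satisfies the second identity in \eqref{feasible} with $\sU'=\sw\sU/w_\phi$ in place of $\sU$. Note that $|\sU'|\le1$ and $|\sU'-\sU|\le\delta$.

Let $K_\delta$ be the infimum that defines $K_*$, with this relaxation allowed. Both second moments are at least $\frac12$, so near-minimizers are tight. Fatou's lemma then gives $K_\delta\to K_*$ as $\delta\to0$. Now
\[
\E\sZ^2=v^4w_\phi^{-2}\,\E(\sZ')^2\ge2(1-\delta)^8K_\delta\,w_\phi^6 .
\]
By \eqref{jensen} and Fatou's lemma, $\Lambda\ge(1-\delta)^8K_\delta\int\sum\phi(w)\,w^6\,d\varpi$. Choose families whose sums equal $1$ on larger and larger compact sets, and then let $\delta\to0$. With \eqref{wsix}, this gives $\Lambda\ge K_*H$.
\end{proof}

For the upper bound we need smooth near-minimizers. Call a function \emph{flat} if it is smooth and is constant near $+\infty$ and near $-\infty$.

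\begin{lemma}\label{smooth}
For every $K'>K_*$ there are $\delta>0$ and flat functions $a_1,a_2,f_i,g_i$ with the following properties.
\begin{itemize}
\item[(i)] The functions $a_1,a_2$ are negative near $+\infty$ and positive near $-\infty$. The probability densities $p_j\propto\exp(2\int a_j)$ are centred. Their variances $v_j$ satisfy $\frac12v_1^4v_2<K'$.
\item[(ii)] We have $f_0=1$ and $g_0=a_2$. Moreover $\int f_ip_1=0$ for $i\ge1$, and $\int g_ip_2=0$ for $i\ge0$.
\item[(iii)] The functions $a_1$ and $U(x,z)=a_1(x)+\sum_{i=0}^nf_i(x)g_i(z)$ are bounded in absolute value by $1-4\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a feasible triple of cost below $K'$, and add small independent Gaussian variables to $\sX$ and $\sZ$. Feasibility is preserved. The densities $p_1^0,p_2^0$ are now smooth and positive, and $U^0(x,z)=\E[\sU\mid\sX=x,\sZ=z]$ is continuous. By \eqref{feasible},
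\[
a_1^0:=\int U^0(\cdot,z)p_2^0(z)\,dz=\frac{(p_1^0)'}{2p_1^0},
\]
and symmetrically for $a_2^0$.

Let $\chi$ be a smooth compactly supported function with values in $[0,1]$, equal to $1$ on $[-R,R]$. Put $a_j=\chi a_j^0-(1-\chi)\sgn$ and
\[
U^R(x,z)=\chi(x)\chi(z)U^0(x,z)-(1-\chi(x))\chi(z)\sgn x-\chi(x)(1-\chi(z))\sgn z .
\]
We have $\exp(2\int_0^ya_j)\le\exp(2\int_0^ya_j^0)$, with equality on $[-R,R]$. Hence $p_j\to p_j^0$ in $L^1((1+y^2)dy)$ as $R\to\infty$. It follows that $\int U^Rp_2\,dz-a_1$ and $\int U^Rp_1\,dx-a_2$ tend to zero uniformly.

The function $U^R$ is bounded by $1$ and is continuous on $[-\infty,\infty]^2$. By the Stone--Weierstrass theorem it is uniformly close to a finite sum of products of flat functions. Centre each factor with respect to $p_1$ or $p_2$, and add $a_1(x)+a_2(z)$. Since $\int a_jp_j=0$, the resulting $U$ is still uniformly close to $U^R$. It has the required form, and $\sup|U|$ is at most a number arbitrarily close to $1$.

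Finally replace $U(x,z)$ by $\vartheta U(\vartheta x,\vartheta z)$ with $\vartheta<1$ close to $1$, and rescale the $a_j$ in the same way. This multiplies the cost by $\vartheta^{-10}$. Translate both variables to centre the densities, which does not increase the cost. The bound on $a_1$ follows from $a_1=\int Up_2\,dz$.
\end{proof}

\begin{lemma}\label{upperlem}
In the units of \eqref{scaled}, $\displaystyle\limsup_{\eps\to0}\eps^{-6}\limsup_{T\to\infty}V(T)/T\le K_*H$.
\end{lemma}

\begin{proof}
Fix $K'>K_*$ and the functions of Lemma~\ref{smooth}. We build an auxiliary model with an approximate filter $z$. We then cancel the error of this filter by an observable shift of the drift.

In this proof, $R=O(A)$ means that for every $n$
\[
\limsup_{T\to\infty}\frac1T\,\E\int_0^T|R_t|^n\,dt\le C_nA^n,
\]
with $C_n$ independent of $\eps$. It\^o's formula for even powers, as in Lemma~\ref{apriori}, shows that if $R_0$ has all moments, then
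\begin{equation}\label{star}
b^R=-\alpha R+O(A_1),\quad[R,R]=O(A_2^2)\quad\Longrightarrow\quad R=O\big(A_1/\alpha+A_2/\sqrt\alpha\big).
\end{equation}

\emph{Step 1: the auxiliary model.} Take $\nu=\nu^*$ and put $h=\eps v_1w$. Solve
\begin{align*}
d\bar x&=(a_1(\bar x)-\kappa\bar x)\,dt+dW^\mu,\\
dD&=\big((1-D^2)(U(\bar x,z)-a_1(\bar x))-\delta D\big)\,dt,\\
dY^0&=\eps w(\bar x+D)\,dt+dW^S,\\
dz&=(h^{-2}a_2(z)-z)\,dt+h^{-1}dY^0 .
\end{align*}
Here $D_0=Y^0_0=z_0=0$, and $\bar x_0$ has the invariant density $p_\kappa(y)\propto p_1(y)e^{-\kappa y^2}$. The system has a unique global strong solution, and $|D|<1$. Let $(\G_t)$ be generated by $\bar x_0$, $Y^0$ and $W^\sigma$. Hats refer to this filtration, to which $z$ and $w$ are adapted. We write $I$ for the innovation of $Y^0$.

\emph{Step 2: averaging.} We have $b^{h^2}\le C\kappa^2h^2$. For even $n$ and small $\eps$, Young's inequality gives
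\[
b^{h^2z^n}\le C-|z|^{n-1}/C+Ch^2|\bar x+D|^n .
\]
Hence $z=O(1)$ and $\E[h_T^2z_T^n]\le CT$.

Let $g$ be smooth, of polynomial growth, with $\int gp_2=0$. Define $G$ by $G'(y)=-2p_2(y)^{-1}\int_{-\infty}^ygp_2$. Then $\frac12G''+a_2G'=-g$. The tails of $p_2$ are exactly exponential, so $G$ and $G'$ grow polynomially. Therefore $h^2G(z)$ has drift $-g(z)+O(\eps^2)$ and diffusion coefficients $O(\eps)$.

We use this twice. First take $g(y)=y^2-v_2$ and apply It\^o's formula to $w^6h^2G(z)$. By the Cauchy--Schwarz inequality, the expected boundary term is at most of order $\sqrt T$. Thus
\begin{equation}\label{zsq}
\limsup_{T\to\infty}\frac1T\,\E\int_0^Tw_t^6z_t^2\,dt\le Hv_2+C\eps^2 .
\end{equation}
Second, let $G_i$ correspond to $g_i$, and put
\[
\tilde D=D+(1-D^2)h^2\sum_if_i(\bar x)G_i(z).
\]
The terms $(1-D^2)f_ig_i$ cancel in its drift. So $b^{\tilde D}=-\delta\tilde D+O(\eps^2)$ and $[\tilde D,\tilde D]=O(\eps^2)$. By \eqref{star}, $D=O(\eps)$.

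\emph{Step 3: the conditional law of $\bar x$.} We claim that for smooth $f$ of polynomial growth,
\begin{equation}\label{law}
\E[f(\bar x_t)\mid\G_t]=\int fp_1+O(\kappa).
\end{equation}
For $y>0$ we have $\int_y^\infty p_\kappa\le Cp_\kappa(y)$ and $\int_0^y1/p_\kappa\le C/p_\kappa(y)$, uniformly in $\kappa\le1$. The same holds on the negative half-line. By Muckenhoupt's criterion \cite{Mu}, the Poincar\'e constant is bounded by a universal multiple of the supremum of the products of these integrals. So the semigroup $P_t$ of $\bar x$ has a spectral gap that is uniform in $\kappa$. By interpolation, $P_tf-\int fp_\kappa$ decays exponentially in every $L^n(p_\kappa)$.

Apply \eqref{filter} to the martingale $s\mapsto P_{t-s}f(\bar x_s)$:
\[
\E[f(\bar x_t)\mid\G_t]=P_tf(\bar x_0)+\eps\int_0^tw_s\Cov\big(P_{t-s}f(\bar x_s),\,\bar x_s+D_s\mid\G_s\big)\,dI_s .
\]
By the Burkholder--Davis--Gundy and Minkowski inequalities, the integral is bounded in every $L^n$, uniformly in $t$ and $\eps$. Since $|\int f(p_\kappa-p_1)|\le C\kappa$, \eqref{law} follows.

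\emph{Step 4: cancelling the error.} Put $e=\E[\bar x+D\mid\G_t]-h^2z$. The drift of $\bar x+D$ is $U(\bar x,z)+O(\kappa)$. By \eqref{law} and Lemma~\ref{smooth}(ii), its conditional expectation is $a_2(z)+O(\kappa)$. Similarly, the conditional mean and variance of $\bar x+D$ are $O(\kappa)$ and $v_1+O(\kappa)$. On the other hand,
\[
d(h^2z)=\big(a_2(z)+O(\eps^2)\big)\,dt+\eps wv_1\,dI+O(\eps^2)\,dW^\sigma .
\]
Subtracting this from \eqref{filter} for $\bar x+D$, we obtain, in the filtration $(\G_t)$,
\[
e=O(\kappa),\qquad b^e=O(\kappa),\qquad [e,e]=O(\eps^2\kappa^2).
\]
Let $\dot q=-\eps^{-2}(q+e)$ with $q_0=0$. By \eqref{star}, $q+e=O(\eps^2\kappa)$. Hence $q$ and $\dot q$ are $O(\kappa)$.

To respect the constraint, let $\bar q_0=0$ and let $\dot{\bar q}+\bar q$ equal $\dot q+q$ truncated to $[-\delta,\delta]$. Then $|\bar q|\le\delta$ and $|\dot{\bar q}|\le2\delta$. Truncation changes a number $y$ by at most $|y|^5/\delta^4$. So $\bar q-q=O(\kappa^5)$ by \eqref{star}, and
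\begin{equation}\label{track}
\bar q+e=O(\eps^2\kappa).
\end{equation}

\emph{Step 5: the adversary's model.} Put
\[
x_t=\bar x_t+D_t+\bar q_t+(x_0-\bar x_0)e^{-\kappa t}.
\]
Its drift $u$ satisfies
\[
u+\kappa x=(1-D^2)U(\bar x,z)+D^2a_1(\bar x)-\delta D+\dot{\bar q}+\kappa(D+\bar q).
\]
Thus $|u+\kappa x|\le1-\delta+2\kappa\le1$ for small $\eps$, and the model is admissible. Since $x-\bar x-D$ is $(\G_t)$-adapted, so is $Y$, and so is the price. By \eqref{track}, $\hat x=h^2z+O(\eps^2\kappa)$. Now \eqref{upper} and \eqref{zsq} give
\[
\limsup_{T\to\infty}\frac{V(T)}T\le\limsup_{T\to\infty}\frac{\eps^2}{2T}\,\E\int_0^Tw_t^2\hat x_t^2\,dt
\le\eps^6\big(\tfrac12v_1^4v_2H+C\kappa\big).
\]
Let $\eps\to0$ and then $K'\downarrow K_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tenth}]
By Lemmas~\ref{lower} and~\ref{upperlem}, both rates equal $(K_*H+o(1))\eps^6$ in the new units. Multiplying by $M^2/\sigma^2$ returns them to the original units, and $\eps^6M^2/\sigma^2=\sigma^{16}/M^{10}$.
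\end{proof}

\section{Conclusion}

Uncertainty about the level of the drift and uncertainty about its dynamics have different consequences. The first can keep an investor out of the market. In the OU/GARCH model the second never does, even if she sees only prices and the parameters react to everything she knows. With constant volatility, the robust growth rate vanishes exactly when one particular linear model is admissible. The guaranteed rate can be very small, as the tenth-power law shows, and trading costs are not included here.

Three questions remain open. Our proof of Theorem~\ref{main} uses that the two covariations in \eqref{cov} are constant in time, although the investor need not know them, and we do not treat covariations that are themselves steered. The constant $K_*$ is determined by a variational problem that we have not solved in closed form. Finally, for a fixed box we have shown that the value is positive, but we have computed it only asymptotically.

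\end{document}
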